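# Causal Inference with Probabilistic Circuits Without Determinism: An Algorithm for Every Identifiable Query and a Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

An identifiable causal effect can still be expensive to compute. On probabilistic circuits, the T-ID algorithm evaluates an effect when the circuit has a weak marginal determinism for every conditioning step, and rejects the query otherwise. We remove this hypothesis. Our algorithm, O-ID, evaluates every identifiable query on every positive structured circuit with discrete or bounded continuous variables. It deterministically returns $b$ correct bits in time polynomial in $b$ and the input size, with an explicit exponent that measures how many circuit nodes overlap. For a fixed causal diagram the exponent is constant on many circuits with no determinism, including mixtures of a fixed number of product distributions in any dimension. We also prove completeness against arbitrary algorithms. A graphical criterion divides all identifiable queries into those that take linear time on every circuit and those that are #P-hard. For the latter, the exponent must grow with the circuit width under the Exponential Time Hypothesis. Finally, we exhibit an identifiable query that remains #P-hard under all weak determinisms at once.

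## 1 Introduction

Identification turns a question about interventions into a formula in the observational distribution (Shpitser & Pearl, 2006). The formula must then be evaluated, and it typically integrates ratios of marginals over many variables.

Probabilistic circuits (PCs) handle marginals efficiently, and circuits on a common vtree can be multiplied (Vergari et al., 2021). The obstacle is division. Wang & Kwiatkowska (2023) overcome it by requiring marginal determinism on the conditioning variables.

Our starting point is T-ID (Anonymous, 2027), which weakens this requirement and checks it along the identification recursion. Its main guarantee has three parts. An admitted query is evaluated exactly (their Theorem 35), at cost $O(|\mathcal C|^K)$ (their Theorem 37). If a determinism is missing, no composition of their three operations that materializes their kernel decomposition is exact (their Proposition 36). Ordinary mixtures and hidden Markov models are thus excluded, and a rejection does not show that the effect is hard to compute.

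We strengthen this guarantee on both sides. First, we make division a circuit operation without determinism. Its cost is governed by an integer, the *overlap*, to which a weakly deterministic denominator contributes one. Second, we treat continuous leaves with intersecting supports, and divisions nested to any depth. Third, we combine these tools into O-ID, which rejects only non-identifiable queries (Theorem 11) and is polynomial on several classes of non-deterministic circuits (Corollary 12). Fourth, we determine exactly which identifiable queries are tractable on all structured circuits (Theorem 14), and show that determinism cannot make all the others tractable (Theorem 15).

## 2 Preliminaries

**Notation.** Each vertex of the causal diagram $\mathcal G$ is a *block*, a non-empty set of scalar variables. There are $n$ scalars. Each is finite or ranges over $[0,1]$, and integrals over finite scalars are sums. Computing a positive number *to $b$ bits* means computing it with relative error at most $2^{-b}$.

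**Definition 1 (Layered circuits).** A *vtree* is a binary tree with one scalar at each leaf; $\phi(m)$ is the set of scalars below $m$. A *circuit* $\mathcal C$ has a layer of nodes for each vtree node $m$, computing a vector $u^{(m)}$. Leaf layers consist of non-negative univariate functions. If $m$ has children $m_l,m_r$, then
$$u^{(m)}_\alpha=\sum_{\beta,\gamma}w^{(m)}_{\alpha\beta\gamma}\,u^{(m_l)}_\beta u^{(m_r)}_\gamma,\qquad w^{(m)}\ge0 .$$
The products with positive weight are the *children* of $\alpha$. The root has one node, proportional to the density $p$. The *width* $N$ is the largest layer size. The size $|\mathcal C|$ counts nodes, non-zero weights and leaf parameters.

A number $L\ge1$ bounds the parameters. Non-zero weights and non-zero values of finite leaves lie in $[2^{-L},2^L]$. The range of a continuous scalar is split into intervals of length at least $2^{-L}$. On each interval, each leaf is either zero or $e^g$, where $g$ has degree at most two and coefficients of absolute value at most $L$. This includes truncated log-linear splines and truncated Gaussians. Zero patterns, and the intervals containing the query values, are given. Parameters and query values can be read to $t$ bits in time polynomial in $|\mathcal C|+L+t$.

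Throughout, $p$ is everywhere positive and is the observational density of a structural causal model (SCM) with diagram $\mathcal G$. The circuit is *weakly $\mathbf D$-deterministic* if, at every sum node whose scope meets $\mathbf D$, any two children have equal $\mathbf D$-marginals or disjoint $\mathbf D$-supports (Anonymous, 2027).

**Definition 2 (Estimands).** An *atom* is a marginal of the circuit in which each scalar $V$ is integrated out, set to a constant, or set to a *copy* $v,v',\dots$ of $V$. An *estimand* is a formula built from atoms by products, reciprocals and integrals over single copies. Its size $s$ is its number of atoms and operations. We put $\Gamma=|\mathcal C|+L+s+b$.

An atom may be represented by any circuit on the same vtree that has the same marginal, within the same size and parameter bounds.

The ID algorithm returns an estimand for $p(\mathbf y\mid do(\mathbf x))$ exactly when the query is identifiable (Shpitser & Pearl, 2006). With continuous variables this identity holds almost everywhere. Estimands are continuous on products of the leaf intervals, so any two of them select the same version, and this is the version we compute.

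We also use the following facts about $Q[\mathbf S]=p(\mathbf s\mid do(\mathbf v\setminus\mathbf s))$ (Tian & Pearl, 2002; Shpitser & Pearl, 2006).

- **(Q1)** $Q[\mathbf S]$ depends only on $\mathbf S$ and its parents, and factorizes over the c-components of $\mathcal G[\mathbf S]$.
- **(Q2)** If $\mathbf A$ is ancestral, $Q[\mathbf A]=p(\mathbf a)$. If $\mathbf S$ is a union of c-components of $\mathcal G[\mathbf A]$, then $Q[\mathbf S]=\prod_{V\in\mathbf S}p(v\mid \mathrm{pred}(v))$, with predecessors taken in a topological order of $\mathbf A$.
- **(Q3)** $p(\mathbf y\mid do(\mathbf x))$ is the $\mathbf Y$-marginal of $Q[\mathrm{An}(\mathbf Y)_{\mathcal G\setminus\mathbf X}]$.

### 2.1 Related Work

**Causal inference by composition.** Wang & Kwiatkowska (2023) prove backdoor adjustment #P-hard on structured circuits. They give polynomial algorithms for the backdoor, frontdoor and napkin formulas under marginal determinism. Wang et al. (2024) reduce the first two to linear and quadratic time, and Anonymous (2027) automates the derivation. All these algorithms divide only by deterministic or weakly deterministic marginals. Theorem 14 extends the hardness result from one formula to a classification of all identifiable queries.

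**Simplifying estimands.** Tikka & Karvanen (2017) and Lodato et al. (2026) remove summations from ID formulas, with completeness relative to given rewriting rules. Dechter et al. (2024) bound the cost of evaluation on empirical distributions. Our lower bounds do not depend on the formula chosen.

**Compressing state vectors.** Feng et al. (2024), Fu (2026) and Bhattacharyya et al. (2026) compress likelihood information to approximate total variation distance, in time polynomial in $1/\varepsilon$. We need time polynomial in $\log(1/\varepsilon)$. The ingredients have classical precedents: grids of belief states (Lovejoy, 1991), moment matching (Greengard & Rokhlin, 1987), analyticity of hidden Markov functionals (Han & Marcus, 2006), and anchored decompositions (Kuo et al., 2010).

## 3 Conditional as a Circuit Operation via Signed Rounding

Without determinism, a small exact circuit for a conditional need not exist.

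**Remark 3.** Let $Z_1,\dots,Z_\nu$ be binary. Give $(Y{=}1,\mathbf z)$ weight $1$ and $(Y{=}0,\mathbf z)$ weight $\prod_j r_j^{z_j}$, with distinct primes $r_j$. This is a mixture of two products. Every vtree has a node containing between a third and two thirds of the $Z_j$. Across that node, $p(Y{=}1\mid\mathbf z)$ is a matrix $1/(1+\alpha\beta)$ with distinct $\alpha$'s and distinct $\beta$'s. This is a rescaled Cauchy matrix and has full rank. An exact circuit therefore needs width $2^{\nu/3}$, even with signed weights.

We ask instead for $b$ bits at a cost polynomial in $b$. Call an estimand *flat* if it has the form
$$F=\int\prod_{i=1}^K f_i(\mathbf z)^{a_i}\,d\mathbf z,\qquad a_i\in\{1,-1\},\tag{1}$$
where the $f_i$ are atoms. The copies in $\mathbf z$ are *bound*, and each occurs in some atom.

At a vtree node $m$ we can write $f_i=\langle o_i,u_i\rangle$. The *inside vector* $u_i$ is the value of layer $m$, and the *outside vector* $o_i\ge0$ collects its coefficients in the root value. Atom $i$ *crosses* $m$ if it has bound copies both inside and outside $\phi(m)$. Two atoms have the same *view* at $m$ if they use the same circuit and treat each scalar of $\phi(m)$ identically. They then have the same inside vector.

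**Definition 4 (Overlap).** A *coordinate* at $m$ is a pair of a view of a crossing atom and a node $\alpha$ of its layer. It is *active for atom $i$* if the view is that of $i$ and $o_{i,\alpha}u_{i,\alpha}>0$. The estimand (1) has *overlap at most $\kappa$* if:

1. no scalar has more than $\kappa$ bound copies;
2. for every $m$ and every assignment of the copies, one can exempt some $j\le\kappa$ crossing numerators so that at most $\kappa-j$ coordinates are active for the other crossing atoms.

A numerator thus costs at most one, and a denominator at most its number of active nodes.

**Proposition 5.** If every denominator has at most $k\ge1$ active nodes at each vtree node it crosses, then (1) has overlap at most $Kk$. One can always take $k=N$. The $\mathbf D$-marginal of a weakly $\mathbf D$-deterministic circuit has a representation with $k=1$, computable in polynomial time. These counts add under mixtures.

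**Theorem 6 (Division without determinism).** Let all scalars be finite, with rational parameters of at most $L$ bits, and let (1) have overlap at most $\kappa$. In time $\Gamma^{O(\kappa+1)}$ one can construct a circuit with signed weights, on the same vtree, that equals the integrand to $b$ bits at every $\mathbf z$. Marginalizing it gives $F$ to $b$ bits within the same time bound.

The nodes of the new circuit stand for possible inside vectors. Two replacements keep their number small. Inclusion–exclusion replaces a vector by restrictions to at most $\kappa$ coordinates, with no error. *Signed rounding* then replaces each coordinate by a signed combination of $2d$ nearby grid points with the same moments below order $2d$. The grid has size polynomial in $d$, while the error falls as $4^{-d}$. Appendix A gives the proofs.

## 4 Overlapping Continuous Leaves and Compressed Blocks

General estimands may contain continuous integrals, and integrals inside denominators. Both are controlled by the absence of subtraction: a small complex perturbation of the leaves cannot make a denominator vanish, at any nesting depth.

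**Proposition 7 (Discretization).** In time $\Gamma^{O(1)}$, every continuous scalar can be replaced by a finite one with a positive base measure, and all parameters by rationals of $\Gamma^{O(1)}$ bits, so that every estimand of size $s$ is preserved to $b$ bits. Zero patterns are preserved.

For large blocks, we integrate over the inside vector of a subtree in place of its scalars.

**Definition 8 (Pieces and loads).** A *piece* of an estimand $F$ is a set of copies, one for each scalar in some $\phi(m)$, such that each atom of $F$ uses all of them or none. A single copy has *load* one. Otherwise the load is the largest number of simultaneously non-zero nodes at a vtree node at or below $m$, counted over the circuits of the atoms that use the piece.

The estimand depends on a piece only through the inside vectors at $m$, which we concatenate and denote by $u$.

**Proposition 9 (Compression).** After discretization, let $\mathbf z$ be a piece of $F$ with load at most $k$. In time $\Gamma^{O(k+1)}$ one can compute vectors $u$ and signed weights $\omega(u)$ such that $\sum_u\omega(u)F(u)$ equals $\int F\,d\mathbf z$ to $b$ bits, for all values of the other copies.

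Here $F$ need not be flat. Both propositions are proved in Appendix B.

## 5 Overlap-Aware Identification

**Definition 10 (Plans).** A *plan* assigns an exponent $\kappa$ to an estimand by the following rules.

- An atom has exponent $0$.
- A product or reciprocal has the largest exponent of its operands.
- A flat estimand may be given any valid bound on its overlap.
- An integral over a piece may be given the exponent of its integrand plus a valid bound on the load.

Every estimand has a plan, since single copies are pieces. Proposition 5 supplies valid overlap bounds, and the load is at most $N$ when all atoms use $\mathcal C$.

**Algorithm O-ID.**

1. Run ID. If it fails, report that the query is not identifiable.
2. If the query has no detour (Definition 13), replace the estimand by the formula of Theorem 14(a).
3. Choose a plan, and discretize by Proposition 7.
4. Evaluate recursively, using Theorem 6 for flat estimands and Proposition 9 for pieces.

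**Theorem 11 (Soundness and complexity).** O-ID rejects exactly the non-identifiable queries. On every other query, with a plan of exponent $\kappa$, it returns $p(\mathbf y\mid do(\mathbf x))$ to $b$ bits in deterministic time $\Gamma^{O(\kappa+1)}$. The implied constant is absolute, and no determinism is assumed.

**Corollary 12.** For a fixed diagram and identifiable query, O-ID has a plan that takes time polynomial in $|\mathcal C|+L+b$ in each of these cases.

(a) The blocks have bounded size. The width is arbitrary.

(b) The width is bounded, and each block is a union of boundedly many vtree subtrees. The blocks have arbitrary size, and the exponent is $O(N)$.

(c) The estimand is a product of flat estimands and their reciprocals. The circuit is a mixture of boundedly many components, each of bounded width or weakly deterministic for every denominator. The common vtree is arbitrary.

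The diagram may also be part of the input:

(d) If $\mathcal G$ has no bidirected edges and the internal scopes of the vtree are the prefixes of a topological order of the scalars, the time is $(|\mathcal C|+L+b)^{O(N)}$.

Case (a) covers continuous scalar variables with unconstrained leaves, so effects can vary smoothly with the treatment. Case (b) covers every identifiable query on mixtures of a fixed number of products, which respect every vtree. Case (c) includes the backdoor, frontdoor and napkin formulas. Case (d) covers arbitrarily many sequential treatments on a hidden Markov model, with an exponent independent of the number of conditionals. Appendix C gives the proofs.

## 6 Completeness Against All Algorithms

The exponent of O-ID can be large. We now determine for which queries this is unavoidable. Let $\mathcal G^+$ be the DAG obtained by replacing each bidirected edge with a latent common parent. Let $\mathbf D=\mathrm{An}(\mathbf Y)_{\mathcal G^+\setminus\mathbf X}$ and $\mathbf M=\mathbf D\setminus\mathbf Y$. Thus $\mathbf M$ consists of the vertices, observed or latent, that the effect sums over.

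**Definition 13 (Cells and detours).** Link each vertex of $\mathbf M$ to its children in $\mathbf D$. The connected components of the resulting undirected graph on $\mathbf D$ are the *cells*. A *detour* is a directed path
$$M_0\to C_1\to\dots\to C_r\to T,\qquad r\ge1,$$
in $\mathcal G^+$ such that $M_0\in\mathbf M$, the vertices $M_0$ and $T$ lie in one cell, and no $C_i$ lies in that cell.

Detours can be found by graph search. In the backdoor triangle, $Z\to X\to Y$ is a detour. In the frontdoor diagram, the path from the latent confounder through the treatment to the mediator is one.

**Theorem 14 (Dichotomy).** Fix any diagram and identifiable query. The input is a circuit, values $\mathbf x,\mathbf y$, and $b$ in unary.

(a) If there is no detour, the effect is a product of $O(|\mathcal G|^2)$ atoms and reciprocals of atoms. It has a plan of exponent $0$, and takes $O(|\mathcal C|)$ arithmetic operations given the leaf values and integrals.

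(b) If there is a detour, computing the effect to $b$ bits is #P-hard under Turing reductions, even with binary scalars. Under the Exponential Time Hypothesis (ETH), there is $c>0$ such that, for every sufficiently large $N$, no algorithm handles circuits of width $N$ in time $O(\Gamma^{N^c})$.

(c) For the backdoor triangle, $N^c$ in (b) can be replaced by $cN$.

The backdoor estimand has overlap at most $N+2$. Part (c) therefore shows that the linear exponents in Theorem 11 and Corollary 12(b) are optimal up to a constant factor under ETH.

Nested divisions present a further obstacle.

**Theorem 15.** In the diagram with edges $W\to Z\to X\to Y$, $Z\to Y$, $W\leftrightarrow X$ and $W\leftrightarrow Y$, the query $p(y\mid do(w,x))$ is identifiable. Computing it to $b$ bits is #P-hard under Turing reductions on each of the following classes:

(a) circuits that are weakly $\mathbf Q$-deterministic for every union $\mathbf Q$ of blocks;

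(b) circuits of width at most an absolute constant.

By (a), unless $\mathrm{FP}=\#\mathrm P$, no choice of required determinisms makes every identifiable query on blocks tractable. By (b), the vtree condition in Corollary 12(b) cannot be dropped. Appendices D and E prove the two theorems.

## 7 Limitations and Conclusion

O-ID returns any requested number of bits, not a closed form; Remark 3 shows why exact conditional circuits are unavailable. Its polynomial overhead is large, so T-ID remains preferable on the inputs it admits. Continuous ranges must be bounded. As with T-ID, the guarantee concerns the distribution that the circuit encodes. We have not classified queries under each intermediate family of determinisms, or determined which non-flat queries are polynomial at bounded width on arbitrary vtrees.

Within these limits, the determinism test of T-ID can be replaced by an exponent that applies to every identifiable query and is constant on common non-deterministic models. The detour criterion identifies exactly the queries for which some restriction on the circuit is needed.

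## A Conditional Operation Proofs

### A.1 Overlap bounds: Proposition 5

*Proof.* Exempting all crossing numerators gives the bound $Kk$. A scalar has at most $K$ bound copies, since each atom uses at most one. The bound $k\le N$ is immediate.

Under weak $\mathbf D$-determinism, group the children of each node whose scope meets $\mathbf D$ by their $\mathbf D$-marginals. Keep one child from each group, with the total weight of the group. All $\mathbf D$-marginals are unchanged. The groups are found by testing which supports intersect, which is a bottom-up computation on pairs of nodes.

For fixed $\mathbf d$, each such node now has at most one non-zero child. An active node must occur in a non-zero child of an active node in the parent layer. By induction from the root, each layer meeting $\mathbf D$ has at most one active node.

Finally, the non-root layers of a mixture are disjoint unions of the layers of its components. ∎

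### A.2 Three lemmas

Let $\Omega_\theta=\{e^\eta:\eta\in\mathbb C,\ |\eta|\le\theta\}$. For $0<\theta\le1$ this compact set is convex. Indeed, its boundary is the simple curve $\exp(\theta e^{i\varphi})$, whose tangent angle $\pi/2+\varphi+\theta\sin\varphi$ is non-decreasing.

**Lemma 16 (Stability).** Let the atoms of an estimand $F$ of size at most $s$ depend on a parameter $\zeta$. Suppose that, for all values of the copies, each atom $f$ is positive at $\zeta=t$, and $f(\zeta)/f(t)$ is holomorphic on $|\zeta-t|<\rho$ with values in $\Omega_{1/s}$. Then $F(\zeta)/F(t)$ is holomorphic there with values in $\Omega_1$. On $|\zeta-t|\le\rho/2$, the Taylor polynomial of $F$ of degree $2d-1$ has error at most $2e\,4^{-d}F(t)$.

*Proof.* We show by induction that a sub-estimand with $j$ atom occurrences has ratio in $\Omega_{j/s}$. Products add the radii, and reciprocals preserve them. The ratio of an integral is an average of ratios of its integrand, with positive weights independent of $\zeta$. It stays in the same convex set, and is holomorphic by dominated convergence.

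Thus $|F(\zeta)|\le eF(t)$. Cauchy's estimates bound the Taylor tail by $eF(t)\sum_{j\ge2d}2^{-j}$. ∎

Write $u|_B$ for $u$ with the entries outside $B$ set to zero.

**Lemma 17 (Sparsification).** Suppose that, on the restrictions of $u\in\mathbb R_{\ge0}^D$, the function $\Phi$ is a sum of functions that each depend on at most $\kappa$ coordinates. Then
$$\Phi(u)=\sum_{\substack{B\subseteq\operatorname{supp}u\\|B|\le\kappa}}\ \sum_{A\subseteq B}(-1)^{|B\setminus A|}\,\Phi(u|_A).\tag{2}$$
The sum has at most $(2D+1)^\kappa$ terms.

*Proof.* Without the condition $|B|\le\kappa$, this is Möbius inversion. If $|B|>\kappa$, each summand of $\Phi$ ignores some coordinate of $B$, so its alternating sum over $A$ vanishes. The number of terms is at most $\sum_{j\le\kappa}\binom Dj2^j\le(2D+1)^\kappa$. ∎

For $t\in[2^j,2^{j+1})$, put $h=2^j/(4ds)$ and $t_i=(\lfloor t/h\rfloor+i)h$ for $-d<i\le d$. Let $\lambda_i$ be the Lagrange coefficients for interpolation at $t$ from these points. *Signed rounding* replaces $t$ by the points $t_i$ with coefficients $\lambda_i$.

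**Lemma 18 (Signed rounding).** We have $|t_i-t|\le t/(4s)$ and $\sum_i|\lambda_i|\le2d^2$. If every atom of $F$ has the form $A+B\zeta$, with $A,B\ge0$ not both zero, then
$$\Big|\sum_i\lambda_iF(t_i)-F(t)\Big|\le11d^2\,4^{-d}F(t).$$

*Proof.* The distance is at most $dh\le t/(4s)$. Let $\theta$ be the fractional part of $t/h$, so that $\lambda_i=\prod_{j\ne i}(\theta-j)/(i-j)$. The numerator has absolute value at most $(d!)^2$. The denominator has absolute value $(d+i-1)!\,(d-i)!\ge d!\,(d-1)!$. Hence $|\lambda_i|\le d$.

If $|\zeta-t|<t/(2s)$, then $(A+B\zeta)/(A+Bt)$ is within $1/(2s)$ of $1$, and so lies in $\Omega_{1/s}$. Apply Lemma 16 with $\rho=t/(2s)$. Interpolation reproduces the Taylor polynomial exactly, which leaves an error of at most $2d^2\cdot2e\,4^{-d}F(t)$. ∎

### A.3 Division without determinism: Theorem 6

**Proof idea.** We evaluate all atoms together from the leaves upward, sparsifying and rounding at each layer. The error of one replacement is measured on the exact remainder of the computation, to which Lemmas 17 and 18 apply.

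*Proof.* We may assume $\kappa\le sN$. Atoms without bound copies are constants and can be set aside. Each other atom *closes* at the lowest vtree node that contains all its bound copies. Its outside vector at that node is constant. In intermediate computations we define $0^{-1}=0$.

*Construction.* A *state* at $m$ is a vector indexed by the coordinates at $m$. A transition at a leaf starts from an assignment of the bound copies of that scalar. A transition at an internal node starts from one state of each child. It proceeds as follows.

1. Compute the inside vectors of the atoms that cross or close at $m$. At each child, such an atom either crosses the child, so that the state supplies its vector, or has no bound copy there, so that its vector is constant.
2. Multiply the transition weight by $\langle o_i,u_i\rangle^{a_i}$ for each atom closing at $m$.
3. Replace the vector of coordinates by the signed combination (2). Then apply signed rounding to each non-zero entry.

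Equal views at $m$ restrict to equal views at its children, so step 1 is consistent. The reachable states and the transition weights form a layered circuit. Nothing crosses the root, so the root has one state.

*Range and size.* Enlarge $L$ polynomially so that non-zero leaf marginals and total base masses also lie in $[2^{-L},2^L]$. Put $\beta=2^{L+1}N^2$. Rounding changes an entry by a factor in $[1/2,2]$. By induction, at a subtree with $j$ vtree nodes every non-zero entry lies in $[\beta^{-j},\beta^j]$, whichever replacements have been made below it. All non-zero values of sub-estimands therefore lie in $[1/R,R]$, where
$$R=\beta^{2ns}.$$
This bound does not depend on $d$.

The rounded entries take $O(ds\log R)$ values. A state has at most $\kappa$ non-zero entries among at most $sN$ coordinates. There are thus $(\Gamma d)^{O(\kappa+1)}$ states and transitions.

*Error.* Fix $\mathbf z$ and order the replacements bottom-up. There are at most $2n$ sparsifications and $2n\kappa$ roundings. Consider the hybrid computation that performs an initial segment of them and then continues exactly. The first hybrid is the true integrand, and the last is the value of the new circuit.

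Fix the outcomes of the replacements already made. As a function of the current vector $u$ at $m$, the exact continuation is
$$\Phi(u)=c\prod_{i\text{ crossing }m}\langle\tilde o_i,u_i\rangle^{a_i},\qquad c\ge0,\ \tilde o_i\ge0 .$$
Replacements never enlarge supports, and the original weights are non-negative. The supports of $u_i$ and $\tilde o_i$ are therefore contained in those of the true vectors at $\mathbf z$.

The non-exempt factors consequently depend on at most $\kappa-j$ coordinates in total. The product of the $j$ exempt linear forms expands into monomials of degree $j$. By Lemma 17, a sparsification does not change the hybrid.

For a rounding, each factor has the form $(A+B\zeta)^{\pm1}$ in the entry concerned. If $c=0$, or $A=B=0$ for some factor, then $\Phi$ vanishes for all positive $\zeta$. Otherwise Lemma 18 applies.

The absolute coefficients of all partial outcomes sum to at most $\Lambda=\big((2sN+1)\,2d^2\big)^{2n\kappa}$. Since $\Phi\le R$ and the true integrand is at least $1/R$, the total relative error is at most
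$$22\,n\kappa d^2\Lambda R^2\,4^{-d}.\tag{3}$$
The logarithm of the factor in front of $4^{-d}$ is at most $\Gamma^{O(1)}\log(2d)$. Some $d=\Gamma^{O(1)}$ makes (3) at most $2^{-b}$. Summing over $\mathbf z$ against a positive measure preserves this relative error.

*Bit complexity.* Each transition coefficient has $\Gamma^{O(1)}$ bits. Clear the denominators in each layer by multiplying by their product. Marginalization then uses integers of $\Gamma^{O(\kappa+1)}$ bits. ∎

## B Continuous Leaves and Compressed Blocks

### B.1 Discretization: Proposition 7

*Proof.* Write out the integrals inside atoms, so that there are at most $s(n+1)$ integrals in all. The number of atom occurrences is unchanged, and this is all that the proof of Lemma 16 uses.

For a leaf $e^g$, a point $t\in[0,1]$ and $|\zeta-t|\le1$, we have $|g(\zeta)-g(t)|\le4L|\zeta-t|$. As a function of one copy, an atom is constant or a non-negative combination of leaves. By convexity of $\Omega_{1/s}$, Lemma 16 applies with $\rho=1/(4Ls)$ to the analytic continuation from any leaf interval.

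Cut the leaf intervals into subintervals $I$ of length at most $\rho$, and use the $d$-point Gauss–Legendre rule on each. This rule has positive weights of total mass $|I|$ and is exact up to degree $2d-1$. Let $t$ be the midpoint of $I$. For any exact integrand $F$ in the estimand, the quadrature error is at most
$$2|I|\cdot2e\,4^{-d}F(t)\le4e^2\,4^{-d}\int_IF ,$$
because $F\ge F(t)/e$ on $I$.

Positive sums and reciprocals preserve uniform bounds on logarithmic error, and products add them. Replacing all integrals thus gives logarithmic error $O(sn\,4^{-d})$. It suffices to take $d=O(b+\log(sn))$.

The nodes and weights are computable in time polynomial in $d$ and the precision (Johansson & Mezzarobba, 2018), and each weight is at least $|I|/d^2$. Each atom is now a polynomial with non-negative coefficients and degree at most $3n$ in the circuit weights, leaf values and quadrature weights. Rounding the non-zero ones to $b+O(\log(2sn))$ significant bits completes the construction. ∎

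### B.2 Compression: Proposition 9

Let $\Theta$ denote quantities with $\log\Theta\le\Gamma^{O(1)}\log(2d)$. We prove the more precise bounds
$$\sum_u|\omega(u)|\le\Theta,\qquad\Big|\sum_u\omega(u)F(u)-\int F\,d\mathbf z\Big|\le\Theta\,4^{-d}\int F\,d\mathbf z ,\tag{4}$$
with $(\Gamma d)^{O(k+1)}$ vectors, each having the zero pattern of a true inside vector.

*Proof.* For a single copy, enumerate its values.

Otherwise run the construction of Appendix A.3 on the subtree of the piece, with the inside vectors as states. No atom closes. No sparsification is needed, since there are at most $k$ non-zero entries, and rounding preserves zero patterns exactly. Marginalize the resulting circuit over $\mathbf z$, and let $\omega(u)$ be the value of the top node $u$. Then $\sum_u|\omega(u)|\le\Lambda R$, with $k$ in place of $\kappa$.

Repeat the hybrid argument with $F$ as the continuation. For fixed values of the other copies, each atom is positive and has the form $A+B\zeta$ in the entry being rounded, with $A,B\ge0$. Lemma 18 applies to arbitrary estimands, so (3) holds for each $\mathbf z$. Summing gives (4). Take $d=\Gamma^{O(1)}$. ∎

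## C Guarantees of O-ID

**Proof of Theorem 11.** The claim about rejection is the completeness of ID. Discretize with $b+2$ bits. This increases $\Gamma$ polynomially and does not increase any overlap or load. Use one rounding order $d$ throughout the recursion.

A recursive call may receive rounded vectors in place of assignments to outer pieces. These vectors have true zero patterns and obey the range bound of Appendix A.3. Atoms therefore stay positive, and the overlap and load bounds stay valid. An atom that uses an outer piece has no bound copy in that subtree, so only its vector at the top of the piece is needed. Thus (3) and (4) hold in every call.

A flat call has relative error at most $\Theta4^{-d}$. Suppose the calls below a piece have relative error at most $\varepsilon$. All exact values lie in $[1/R,R]$, so by (4) the resulting integral has relative error at most $\Theta(\varepsilon+4^{-d})$. Products and reciprocals increase errors below $1/2$ by a factor of at most three. The recursion has depth at most $s$, so the final error is at most $\Theta^{O(s)}4^{-d}$. Some $d=\Gamma^{O(1)}$ makes this at most $2^{-b-2}$.

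Loads are at least one. A piece of load $k$ therefore multiplies the number of calls by $\Gamma^{O(k)}$, and a flat call of overlap $k$ costs $\Gamma^{O(k+1)}$. These exponents combine as in Definition 10. Above the flat calls, the computation is a rational formula whose total input length is $\Gamma^{O(\kappa+1)}$. It can be evaluated exactly in time polynomial in that length. ∎

**Proof of Corollary 12.** For a fixed diagram, the estimand has a bounded number of atoms and block integrals, and $s=O(n)$.

For (a), use single copies as pieces. For (b), split each block integral into its subtrees. Each is a piece of load at most $N$, because atoms use whole blocks. For (c), apply Proposition 5.

For (d), the effect is
$$\int\prod_{V\notin\mathbf X}p(v\mid\mathrm{pred}(v))\;d(\mathbf v\setminus(\mathbf x\cup\mathbf y)),$$
where the order lists the blocks one after another. This is flat, has size $O(n)$, and uses one copy of each scalar. Its atoms are prefix marginals. An atom crossing a vtree node includes the entire scope of that node, so all crossing atoms have the same view. The overlap is at most $N$. ∎

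## D Proof of the Dichotomy

### D.1 Queries without a detour

For a cell $\mathbf E$, let $\mathbf E^\circ$ be its set of observed vertices. Every latent parent of $\mathbf E^\circ$ lies in $\mathbf E\cap\mathbf M$, so no bidirected edge joins different cells. Every parent of $\mathbf E$ outside $\mathbf E$ lies in $\mathbf X\cup\mathbf Y$. By (Q1) and (Q3),
$$p(\mathbf y\mid do(\mathbf x))=\prod_{\mathbf E}F_{\mathbf E},\qquad F_{\mathbf E}=\int Q[\mathbf E^\circ]\;d(\mathbf E^\circ\cap\mathbf M).$$

Let $\mathbf A=\mathrm{An}(\mathbf E^\circ)_{\mathcal G}$. No vertex of $\mathbf A\setminus\mathbf E$ has a parent in $\mathbf E\cap\mathbf M$. Otherwise, following a directed path from it to its first vertex in $\mathbf E$ would give a detour.

Applied to latent parents, this says that $\mathbf E^\circ$ is a union of c-components of $\mathcal G[\mathbf A]$. Applied to observed parents, it says that $Q[\mathbf A\setminus\mathbf E]$ does not depend on $\mathbf E^\circ\cap\mathbf M$. Integrating $p(\mathbf a)=Q[\mathbf E^\circ]\,Q[\mathbf A\setminus\mathbf E]$ and using (Q2) gives
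$$F_{\mathbf E}=\frac{p\big(\mathbf A\setminus(\mathbf E\cap\mathbf M)\big)}{\prod_{V\in\mathbf A\setminus\mathbf E}p(v\mid\mathrm{pred}(v))}.$$
The left side depends only on $\mathbf x$ and $\mathbf y$, so the other variables on the right can be fixed arbitrarily. This proves Theorem 14(a). ∎

### D.2 A hard reciprocal sum

Counting solutions of 1-in-3-SAT is #P-hard (Creignou & Hermann, 1996). Under ETH there is $\delta>0$ such that instances with $\ell$ clauses cannot be decided in time $O(2^{\delta\ell})$. This follows from the sparsification lemma (Impagliazzo et al., 2001) and the linear-size reduction of Schaefer (1978).

Take an instance with $\ell$ clauses and $\nu\le3\ell$ variables. Divide the clauses into $k\le\ell$ groups of size at most $\lceil\ell/k\rceil$. Let $n_{ji}(z)\in\{0,1,2,3\}$ be the number of true literals in clause $i$ of group $j$. Put $H=2^{\nu+3}(2k+1)$ and
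$$c_j(z)=\sum_i4^i\big(n_{ji}(z)-1\big),\qquad g=\sum_{j=1}^k\big(H^{c_j}+H^{-c_j}\big),\qquad a=1+g .$$

By uniqueness of base-four expansions, all $c_j$ vanish exactly at the solutions. So $a=2k+1$ at solutions and $a\ge H$ elsewhere. With $\Sigma=\sum_z1/a(z)$,
$$\big|(2k+1)\Sigma-\#\text{solutions}\big|\le1/8.\tag{5}$$
Each $c_j$ is affine, so $a$ is a sum of $2k+1$ product functions. Their parameters have $\ell^{O(1)}4^{\ell/k}$ bits.

We use linear vtrees, on which circuits are non-negative weighted automata reading the scalars in order. Widths add under sums and multiply under products.

We also need complements. If a deterministic automaton computes $f$ as a product of positive transition weights, rescale them so that $f=c\prod_i\theta_i$ with $\theta_i\in(0,1]$. Then
$$c-f=c\sum_i(1-\theta_i)\prod_{j<i}\theta_j\tag{6}$$
needs only one further state. Applying (6) to each term of $a$ gives a constant $B$ such that $B-a\ge1$ has a non-negative circuit of width $O(k)$. Put $\rho=a/B$ and $A=\sum_za(z)$.

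### D.3 Queries with a detour

**Proof idea.** We build an SCM whose outcome mechanism divides by $a$. The detour supplies a factor $a$ that cancels this denominator in the observational distribution. The intervention cuts the detour and exposes $\Sigma$.

*The graph.* Fix a detour $M_0\to C_1\to\dots\to C_r\to T$ of the cell $\mathbf E$. We have $C_1\notin\mathbf D$, since otherwise $C_1$ would be linked to $M_0$. Since $T\in\mathbf D$, some $C_i$ lies in $\mathbf X$, and no $C_j$ before the first such vertex lies in $\mathbf D$. Also $C_r\in\mathbf X\cup\mathbf Y$, because it is a parent of $\mathbf E$ outside $\mathbf E$.

Take a simple path of links from $M_0$ to $T$, and list its vertices in $\mathbf M$ as $M_0,\dots,M_t$. Consecutive ones are adjacent or have a common child in $\mathbf Y$. So for each $1\le j\le t$ there is an observed $V_j\in\mathbf E$ such that each of $M_{j-1},M_j$ is $V_j$ or a parent of $V_j$. Likewise, $M_t$ is $T$ or a parent of $T$.

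*The SCM.* A vertex may hold several registers, each drawn with independent noise. Give every observed vertex a fair bit, and add the following registers. Strings have $\nu$ bits, and $\varepsilon$ is chosen below.

1. $M_0$ holds a uniform string $z_0$. For $j\ge1$, $M_j$ holds an independent string $z_j$ with law $a/A$.
2. $V_j$ holds a bit $\tau_j$. It equals $1$ with probability $1/a(z_j)$ if $z_{j-1}=z_j$, and with probability $\varepsilon$ otherwise.
3. Put $q_0=z_0$. For $1\le i<r$, $C_i$ holds a string $q_i$. It is redrawn uniformly with probability $\rho(q_{i-1})$, and copies $q_{i-1}$ otherwise.
4. $C_r$ holds a bit $\xi$, equal to $1$ with probability $\rho(q_{r-1})$.
5. $T$ holds a bit $\tau_{t+1}$. If $\xi=1$, it equals $1$ with probability $1/a(z_t)$. If $\xi=0$, it is fair.
6. Each $\tau_j$ is copied along a directed path in $\mathbf D$ until it first reaches $\mathbf Y$. Each copy is flipped with probability $\varepsilon$.

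These mechanisms respect $\mathcal G^+$, and the joint distribution is positive.

*The observational circuit.* Split the joint distribution into a bounded number of terms, according to the values of the bits, the equalities $z_{j-1}=z_j$ that hold, and the steps at which $q_i$ is redrawn. We claim that all denominators cancel in every term.

If $z_{j-1}=z_j$, the mechanism of $\tau_j$ contributes $1/a(z_j)$ or $g(z_j)/a(z_j)$. The law of $z_j$ cancels this denominator. It remains to cancel $a(z_t)$ when $\xi=1$.

- If some equality fails, let $j$ be the last failure. Then $z_j=z_t$, and the factor $a(z_j)$ in the law of $z_j$ is still available.
- If all equalities hold, then $z_t=z_0$. The first redraw contributes $\rho(z_0)$. If there is no redraw, the mechanism of $\xi$ contributes $\rho(z_0)$.

Each term is therefore a constant times a bounded product of the functions $a$, $g$, $B-a$, bit indicators, and indicators of equality or inequality of two strings. Order the scalars with the single bits first and the strings interleaved by position. The indicators then have constant width. After marginalizing the latent registers, we obtain a circuit of width $(2k)^{O(1)}$ and size $\ell^{O(1)}$. The constants depend only on the diagram.

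*The effect.* Let $\mathbf x$ and $\mathbf y$ set every register to all ones. Since $C_r\in\mathbf X\cup\mathbf Y$, this includes $\xi=1$.

Under the intervention, the detour registers from its first vertex in $\mathbf X$ onward are independent of the $z_j$. Let $\pi>0$ be the interventional probability that all detour registers and fair bits in $\mathbf Y$ are ones. It is a marginal of a bounded product of the circuits above, so it is computable exactly in polynomial time.

Given $\xi=1$, the event that all $z_j$ agree and all $\tau_j$ equal $1$ has probability
$$\sum_z2^{-\nu}\Big(\frac{a(z)}A\Big)^t\,a(z)^{-t-1}=2^{-\nu}A^{-t}\,\Sigma .$$
Disagreeing strings and flipped copies contribute $O(\varepsilon)$. Hence
$$p(\mathbf y\mid do(\mathbf x))=\pi\big(2^{-\nu}A^{-t}\Sigma+O(\varepsilon)\big).$$

Take $\varepsilon$ to be a sufficiently small constant times $2^{-\nu}A^{-t}/k$. By (5), $b=O(\ell)$ bits of the effect determine the number of solutions. Because the query is identifiable, a correct algorithm given the circuit must return the effect of this SCM.

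*Conclusion.* The instance has $\Gamma\le\ell^{O(1)}4^{\ell/k}$ and can be built in time polynomial in this bound. Taking $k=\ell$ proves #P-hardness.

For fixed $k$, an algorithm with exponent $\sigma$ would decide 1-in-3-SAT in time $2^{O((\sigma+1)\ell/k)}\ell^{O(\sigma+1)}$. Under ETH this forces $\sigma=\Omega(k)$ for large $k$. The width is $(2k)^{O(1)}$, which proves Theorem 14(b).

In the backdoor triangle, $r=1$ and $t=0$. Up to constants, the terms of the joint distribution are $1$, $g$ and $B-a$, times bit indicators. The width is then $O(k)$, which proves (c). ∎

## E Nested Divisions: Theorem 15

For this diagram, ID gives
$$p(y\mid do(w,x))=\sum_zp(z\mid w)\,r(y\mid x,z),$$
where
$$r(y\mid x,z)=\frac{\sum_{w'}p(w')\,p(x,y\mid z,w')}{\sum_{w'}p(w')\,p(x\mid z,w')}.$$

### E.1 A family of compatible distributions

Let $X$ and $Y$ be binary. Take any positive $p(w,z)$, any function $\psi$ with $|\psi(z,w)|\le3/2$, and $0<\varepsilon\le1/100$. Define
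$$p(x,y\mid z,w)=\tfrac14+\varepsilon(2x-1)(1-y)\,\psi(z,w).$$
With $t(z)=\sum_wp(w)\psi(z,w)$, we get
$$r(1\mid1,z)=\frac1{2+4\varepsilon t(z)}.\tag{7}$$

**Lemma 19.** This distribution arises from an SCM with the stated diagram.

*Proof.* Put $\eta(x,y,z,w)=p(x,y\mid z,w)-p(x\mid z,w)\,r(y\mid x,z)$. It sums to zero over $y$ and has mean zero under $p(w)$. We have $|p(x\mid z,w)-1/2|\le0.015$ and $r\in[0.45,0.55]$, so $|\eta|\le0.05$.

The latent parent of $W$ and $X$ holds a fair coin and a value $w_1$. The latent parent of $W$ and $Y$ holds a value $w_2$. All three are independent, and $w_1,w_2$ have law $p(w)$.

Set $W=w_1$ on heads and $W=w_2$ on tails, and draw $Z$ from $p(z\mid W)$. Draw $X$ from $2p(x\mid z,w_1)-1/2$ on heads, and uniformly on tails. Draw $Y$ from $r(y\mid x,z)+4\eta(x,y,z,w_2)$. The bounds above make these valid distributions.

Given $(w,z)$, the coin is fair, and on heads $w_2$ still has law $p(w)$. The conditional law of $(X,Y)$ is therefore
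$$\tfrac12\big(2p(x\mid z,w)-\tfrac12\big)r+\tfrac14(r+4\eta)=p(x,y\mid z,w).\qquad∎$$

Both reductions start from a 3-CNF formula with $\ell$ clauses on $\nu$ variables, with no variable repeated in a clause. Let $v_j(z)$ indicate that clause $j$ is violated, put $v=\sum_jv_j$, and let $N_i=|\{z:v(z)=i\}|$. Computing $N_0$ is #P-hard.

Suppose we can approximate
$$\sum_{i=0}^{\ell}\frac{N_i}{2+4\varepsilon t_i}\tag{8}$$
for known distinct rationals $t_i\in[-1,1]$ of polynomial length. The values $\varepsilon=1/100,\dots,1/(100+\ell)$ give a rescaled Cauchy system for the $N_i$, which is non-singular. By Cramer's rule, its inverse has entries of polynomial length. Polynomially many bits of (8) therefore determine $N_0$.

### E.2 All weak determinisms

Let $W=(J,S)$ with $J\in\{0,\dots,\ell\}$ and $S\in\{\pm1\}$, and put $v_0=0$. Let $J$ and the string $Z$ be independent and uniform. Set
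$$p(S{=}\sigma\mid j,z)=\frac{2+\sigma v_j(z)}4,\qquad\psi=\sigma-\frac{v_j(z)}2 .$$

If $\bar v$ is the mean of $v$, then $t(z)=(\bar v-v(z))/(2\ell+2)$. Under $do(J{=}0,S{=}1)$ the string $Z$ is uniform. By (7), the effect at $x=y=1$ is $2^{-\nu}$ times (8), with $t_i=(\bar v-i)/(2\ell+2)$.

The root of the circuit sums over $j$. Its child $j$ is the indicator of $J=j$ times a sum node over the remaining scalars. That node enumerates $\sigma$, $x$, $y$ and the variables of clause $j$. Each of its children is a product of indicators on those scalars and uniform leaves on the rest. The circuit has polynomial size, and all lower sum nodes have one child.

Two children of such an enumeration differ only in their indicator values. Their marginals on any set are thus equal or have disjoint supports.

At the root, let $\mathbf Q$ be a union of blocks. If it contains $W$, the children have disjoint supports. Otherwise, note that $\psi$ has mean zero given $(j,z)$. Every child then has the uniform marginal on $(Z,X,Y)$, so the $\mathbf Q$-marginals are equal. This proves Theorem 15(a). ∎

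### E.3 Constant width

Let $W=(J,w_1,\dots,w_\nu)$ be uniform, with $J\in\{1,\dots,\ell\}$. Each ternary $w_i$ marks the literal $z_i$, the literal $\neg z_i$, or neither.

Number the literals from $1$ to $2\nu$. The *code* of a marking has its first three marked literals as digits in base $2\nu+1$, with missing digits zero. Add $(2\nu+1)^3$ if there is a fourth mark. Let $\Delta$ be the code of the marking minus the code of clause $J$, and put
$$g(w)=1+H^\Delta+H^{-\Delta}$$
for a large integer $H$. Then $g=3$ when the marking is exactly clause $J$, and $g\ge H$ otherwise.

Each of $H^{\pm\Delta}$ is computed by a deterministic automaton that counts marks up to four. By (6), there is $B$ such that $g$ and $B-g\ge1$ both have constant width. Their parameters have length polynomial in $\nu+\log H$.

Let $Z=(z_0,z)$, where the string $z$ is uniform and independent of $(W,z_0)$, and the bit $z_0$ equals $1$ with probability $g(w)/B$. Let $\chi(w,z)$ indicate that all marked literals are false, and put $\psi=z_0\chi/g$.

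Up to a constant factor, the joint distribution is $(B-g)/4$ when $z_0=0$. When $z_0=1$ it is
$$\tfrac14\big(H^\Delta+H^{-\Delta}\big)+\Big(\tfrac14+\varepsilon(2x-1)(1-y)\chi\Big).$$
The last bracket is positive. When each $w_i$ is placed next to $z_i$, a deterministic automaton of constant size tracks $\chi$. The joint distribution therefore has a circuit of constant width.

For $z_0=0$ we have $t=0$. For $z_0=1$ we have $t=v(z)/(\ell\,3^{\nu+1})+O(1/H)$. Fix any $w$ and write $\rho=g(w)/B$. By (7), the effect at $x=y=1$ equals
$$\frac{1-\rho}2+\rho\left(2^{-\nu}\sum_{i=0}^{\ell}\frac{N_i}{2+4\varepsilon t_i}+O(1/H)\right),\qquad t_i=\frac i{\ell\,3^{\nu+1}} .$$

The system (8) does not depend on $H$. Choose $\log H$ polynomially large, so that the error term is below the precision that system needs. Then choose $b$ polynomially large, to compensate for the known factor $\rho$. This recovers $N_0$ and proves Theorem 15(b). ∎
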